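# Demand peaks in the minority game with random initial utilities: a transition at seven strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when strong peaks of the aggregated demand form in the crowded minority game with payoff $g(x)=x$, quenched random strategies, greedy choice and real histories. We assume that the memory $m$ is large and that there are $N\ge 2^{Km}$ agents, for a suitable constant $K$. The initial utilities are independent Gaussian variables of spread $\varepsilon N$, where $\varepsilon>0$ is any fixed number below an explicit bound. With probability tending to one, the outcome is decided by the number $S$ of strategies per agent. For $S\le 6$ one history spontaneously develops peaks of order $N$, and a history capable of producing such a peak exists at least until time $N^{1/3}$. For $S\ge 7$ no peak ever appears. The game then follows one Euler circuit forever, and we find the amplitude of its demand explicitly.

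*Keywords:* Minority game, herd regime, de Bruijn graph, order statistics

## 1. Introduction

When the minority game (MG) [1] is overcrowded, its aggregated demand fluctuates on the scale of the whole population [2]. The crowd–anticrowd theory estimates the variance of these fluctuations [3]. Their period $2\cdot 2^m$ has been related to Euler circuits of the de Bruijn graph [4, 5].

Wawrzyniak and Wiślicki [6] observed a sharper phenomenon for the proportional payoff: the demand has isolated peaks, which follow one particular history $\mu_C$ and recur with frequency $2^{-m}$. They argued that such a history always exists in the herd regime, that it is a constant word, and that the peaks have height $N(1-2^{1-S})$. They also suggested that the mechanism works for populations much smaller than the strategy space. Their simulations use $S=2$ and zero initial utilities, and the argument for general $S$ is heuristic (see also ref. [7]). It predicts that more strategies give higher peaks.

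We study the formation of peaks when the initial utilities are random, with any small fixed spread on the scale $N$. We prove that a single history does take over when $S\le6$, and that polynomially many agents in $2^m$ suffice. For $S\ge7$ the mechanism reverses and all histories end with the same demand. In that case we control the game for all times.

The closest earlier work known to us is that of Yang, Ting and Wong [8]. For two strategies and Gaussian initial preferences they found that, at small $m$, different histories start to oscillate at different values of the spread. Dependence on initial utilities also appears in the generating functional theory [9], which was extended to real histories in ref. [10]. For the steplike payoff and a complete population, strict alternation of outcomes was proved in ref. [11]. We know of no earlier prediction of a threshold in $S$.

## 2. Definition of the game

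There are $N$ agents, $N$ odd, and $P=2^m$ histories. Agent $n$ holds $S\ge2$ strategies $\alpha_n^s\in\{-1,1\}^P$, drawn independently and uniformly. The initial utilities are
$$U_n^s(0)=\varepsilon N\zeta_n^s ,$$
where the $\zeta_n^s$ are independent standard normal variables. The initial history $\mu(0)$ is uniform, and all these choices are independent.

At time $t$ every agent plays the action which its strategy of highest utility assigns to $\mu(t)$. Almost surely there are no ties. The demand $A(t)$ is the sum of these actions, and
$$U_n^s(t+1)=U_n^s(t)-\alpha_n^s(\mu(t))\,A(t).$$
The history $\mu(t+1)$ is obtained from $\mu(t)$ by appending $-\operatorname{sgn}A(t)$ and deleting the oldest symbol. Histories therefore walk on the de Bruijn graph, which has $P$ nodes and $2P$ edges.

Let $Z_S$ be the maximum of $S$ independent standard normal variables, and put
$$e_S=\mathbb E\,Z_S,\qquad \kappa_S=\mathbb E\,(Z_S^3-3Z_S).$$
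We fix $S$ and $0<\varepsilon<e_S/2$. The upper bound is the condition for small oscillations to grow.

Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $S$ and $\varepsilon$. The constant $K=K(S,\varepsilon)$ is chosen last. *With high probability* means with probability tending to one as $m\to\infty$, uniformly in odd $N\ge P^K$.

## 3. Phenomenology of the two regimes

**Theorem.** *Let $S\ge2$, $0<\varepsilon<e_S/2$ and $N\ge P^K$. The following holds with high probability.*

*(a) Let $S\ge7$. Then $|A(t)|\le NP^{-1/7}$ for all $t\ge0$. From time $2mP$ on, the history repeats one Euler circuit forever. For all $t\ge CP(mP+\log N)$,*
$$|A(t)|=N\sqrt{\frac{e_S^2-4\varepsilon^2}{P}}\;\bigl(1+O(P^{-1/2})\bigr).$$

*(b) Let $S\le6$. There are a time $t_1\le CP(P+\log N)$ and a history $\mu_C$, which is not a constant word, with the following properties.*

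- *The history repeats one Euler circuit for $2mP\le t\le t_1+cmP$.*
- *For $t_1\le t\le t_1+cmP$ we have $|A(t)|\ge cN$ if $\mu(t)=\mu_C$, and $|A(t)|\le NP^{-1/20}$ otherwise.*
- *At every time $t_1\le t\le N^{1/3}$ there is a history whose occurrence would produce a demand of modulus at least $cN$.*

An Euler circuit visits each node twice, so the peaks in the second item have frequency $2^{-m}$, as observed in ref. [6]. The number seven enters through the following fact, proved in Appendix A.

**Lemma 1.** *We have $\kappa_S<0$ for $2\le S\le6$ and $\kappa_S>0$ for $S\ge7$.*

## 4. The state and the response of the population

Let $x_\mu(t)$ be $-1/N$ times the sum of the demands which followed the history $\mu$ before time $t$. Then
$$U_n^s(t)=N\bigl(\alpha_n^s\cdot x(t)+\varepsilon\zeta_n^s\bigr).$$
Write $A_\mu(x)$ for the demand produced by $\mu$ in the state $x$. Its expectation is $N\partial_\mu F(x)$, where
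$$F(x)=\mathbb E\max_{s\le S}\,(\alpha^s\cdot x+\varepsilon\zeta^s).$$
The function $F$ is smooth, convex, and even in each coordinate.

The variables $\omega_\mu=A_\mu(0)/\sqrt N$ are independent normalized sums of $N$ fair signs. By the Hoeffding and Berry–Esseen inequalities, with high probability
$$P^{-3}\le\omega_\mu^2\le2m\quad\text{for all }\mu. \tag{1}$$
We absorb this quenched bias by shifting the state. With $\lambda_0=e_S/\varepsilon>2$, put
$$z=x+\frac{\omega}{\lambda_0\sqrt N},\qquad y_\mu=z_\mu^2 .$$
We call $y_\mu$ the *intensity* of $\mu$. The largest and smallest intensities are $y_+$ and $y_-$, and
$$Q=\sum_\mu y_\mu,\qquad \Sigma=\sum_\mu y_\mu^2,\qquad v=\varepsilon^2+Q .$$

**Lemma 2.** *For $|z|\le\sqrt S$ we have $\partial_\mu F(z)=r_\mu z_\mu$, where $c\le r_\mu\le C$ and $r_\mu=\lambda-k_\mu y_\mu$. Here $\lambda$ and $k_\mu$ are functions of the intensities, and*
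$$\lambda=\frac{e_S}{\sqrt v}+O(\Sigma),\qquad k_\mu=\frac{\kappa_S}{3v^{3/2}}+O(\sqrt{y_+}),\qquad \frac{\partial\lambda}{\partial y_\mu}=-\frac{e_S}{2v^{3/2}}+O(\sqrt{y_+}). \tag{2}$$
*Moreover,*
$$F(z)=e_S\sqrt v-\Bigl(\frac{\kappa_S}{12v^{3/2}}+O(\sqrt{y_+})\Bigr)\Sigma. \tag{3}$$

The proof is in Appendix B. The next lemma treats the finite population. It holds for all states at once, so it can be used at arbitrarily late times.

**Lemma 3.** *With high probability, for every $\mu$ and every state with $N^{-1/2}\le|z|\le\sqrt S$,*
$$|A_\mu(x)/N-\partial_\mu F(z)|\le P^3\log N\,\sqrt{|z|/N}. \tag{4}$$
*If also $y_+/y_-\le N^{1/10}$, then $A_\mu(x)/N=(r_\mu+\theta)z_\mu$ with $|\theta|\le N^{-1/10}$.*

*Proof.* An agent contributes to $A_\mu(x)-A_\mu(0)$ only if two of its strategies satisfy $\varepsilon|\zeta^s-\zeta^{s'}|\le|(\alpha^s-\alpha^{s'})\cdot x|$. This has probability at most $C|x|$. There are at most $(CN)^P$ points $x\in N^{-1}\mathbb Z^P$ with $|x|\le\sqrt S+1$. Bernstein's inequality and a union bound give, for all of them,
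$$|A_\mu(x)-A_\mu(0)-N\partial_\mu F(x)|\le C\sqrt{N|x|P\log N}+CP\log N .$$
The Hessian of $F$ at zero is $\lambda_0I$. Its third partial derivatives are bounded by $C$ because of the Gaussian term. Hence
$$|\partial_\mu F(x)+A_\mu(0)/N-\partial_\mu F(z)|\le CP\,|z-x|\,(|x|+|z|).$$
By (1), $|z-x|\le C\sqrt{mP/N}$ and $|x|\le C\sqrt{mP}\,|z|$. This proves (4). For the last claim, divide by $|z_\mu|\ge N^{-1/20}P^{-1/2}|z|$. ∎

Put $\ell=\lambda-2$. Under the conditions of Lemma 3, a visit to $\mu$ gives
$$A/N=(2+d)z_\mu,\qquad z_\mu\mapsto-(1+d)z_\mu,\qquad d=\ell-k_\mu y_\mu+\theta, \tag{5}$$
and leaves the other coordinates unchanged.

We also need a Lyapunov function, in the spirit of the energy argument for threshold networks [12]. Let $G(z)=F(z)-v$. Since $F\le\sqrt{Sv}$, positivity of $G$ implies $|z|\le\sqrt S$.

**Lemma 4.** *A step from a state covered by (4) lowers $G$ by at most $N^{-2/5}$.*

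*Proof.* Let $h=\partial_\mu F(z)$. Replacing $z_\mu$ by $z_\mu-h$ changes $v$ by $h(h-2z_\mu)$. By evenness, its effect on $F$ is that of replacing $z_\mu$ by $h-z_\mu$. By convexity, this changes $F$ by at least $h(h-2z_\mu)$. So $G$ does not decrease. The true step differs from this one by the error (4), and $\partial_\mu G$ is bounded. ∎

## 5. Analysis of the onset of oscillations

### 5.1. The Euler circuit

As long as (5) holds with $d>-1$, the outcomes following $\mu$ alternate, starting with $-\operatorname{sgn}\omega_\mu$. The history is then a rotor walk, determined by $\mu(0)$ and the signs of $\omega$. Such walks lock onto Euler circuits [13, 14, 15]. We recall the argument, since we need the numbers of visits.

Cut the walk at every second return to $\mu(0)$, and call the pieces excursions. An excursion repeats no edge. Indeed, a first repetition would be a third departure from some node, and this would require an earlier repetition of an edge entering it.

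A node visited in one excursion is left twice in the next. Otherwise its last exit edge would not be used again, so the head of that edge would not be entered twice. Following the last exit edges would lead to the same conclusion for $\mu(0)$, which is false.

The graph has diameter $m$, so excursion $m+1$ is an Euler circuit, and it then repeats. It starts at a time $T_0\le2mP$. A *period* will mean one of the consecutive blocks of $2P$ steps starting at $T_0$.

Let $n_\mu$ count the departures from $\mu$ before $T_0$. Then $n_\mu\le2m$, and $n_\mu\ge2m-1$ on the first excursion. Until a history repeats, the outcomes are fair coin tosses, and two given windows of a fair sequence coincide with probability $1/P$. So with high probability the first excursion contains at least $P^{1/3}$ nodes. Define
$$w_\mu=(\lambda_0-1)^{2n_\mu-4m},\qquad W=\sum_\mu w_\mu .$$
Then $P^{-C}\le w_\mu\le1$, at least $P^{1/3}$ of the weights exceed $c$, and $cP^{1/3}\le W\le P$.

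Let $B=\{\mu:\omega_\mu^2>m^{1/4}\}$ and $\eta=\exp(-m^{1/4}/4)$. The moduli $|\omega_\mu|$ are independent of the weights. With high probability,
$$\frac W2\le\sum_{\mu\notin B}w_\mu\omega_\mu^2\le2W,\qquad \sum_\mu w_\mu^2\omega_\mu^4\le4W,\qquad \sum_{\mu\in B}w_\mu\omega_\mu^2\le\eta W,\qquad \max_\mu w_\mu\omega_\mu^2\ge cm. \tag{6}$$
The first two bounds follow from Chebyshev's inequality, and the third from those of Hoeffding and Markov. For the fourth, the Berry–Esseen bound gives $\mathbb P(\omega_\mu^2\ge m/10)\ge P^{-1/4}$.

Before $T_0$ each coordinate is multiplied at most $2m$ times. By induction, $Q\le P^C/N$, Lemma 3 applies, and $1+d=\lambda_0-1+O(N^{-1/10})$. Thus the game does follow the rotor walk, and
$$y_\mu(T_0)=c_Nw_\mu\omega_\mu^2\bigl(1+O(mN^{-1/10})\bigr),\qquad c_N=\frac{(\lambda_0-1)^{4m}}{\lambda_0^2N}. \tag{7}$$

### 5.2. Growth and saturation

The total intensity now grows to $Q_*=e_S^2/4-\varepsilon^2$, where $\lambda$ is close to 2. We need to know that the amplification hardly depends on the largest $|\omega_\mu|$. Let $\mathcal F$ be generated by $\mu(0)$, the signs of $\omega$, the set $B$, and the $\omega_\mu$ with $\mu\notin B$.

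**Lemma 5.** *There are an $\mathcal F$-measurable start of a period $T_1\le CP\log N$ and $\mathcal F$-measurable numbers $M_\mu\asymp w_\mu/W$ such that, at time $T_1$,*
$$y_\mu=M_\mu\omega_\mu^2\bigl(1+O(m^{-10})\bigr),\qquad |\ell|\le m^{-9}.$$
*Until then, (5) holds with $d>-1/2$, and $y_+\le Cm/W$.*

*Proof.* We define a reference process along the Euler circuit. Start with $M_\mu(T_0)=c_Nw_\mu$ and put
$$\tilde Q=\sum_{\mu\notin B}M_\mu\omega_\mu^2,\qquad \tilde\ell=e_S(\varepsilon^2+\tilde Q)^{-1/2}-2 .$$
At each visit to $\mu$, multiply $M_\mu$ by $(1+\tilde\ell)^2$.

While $\tilde\ell$ is positive it is nonincreasing. The $i$-th visit to any node precedes the $(i+2)$-th visit to any other. Hence the numbers $M_\mu/w_\mu$ agree up to a bounded factor, and $M_\mu\asymp w_\mu\tilde Q/W$. A step therefore multiplies $\tilde\ell$ by $1-O(m/W)$, so $\tilde\ell$ stays positive.

In one period $\tilde Q$ is multiplied by at least $(1+\tilde\ell)^4$, with $\tilde\ell$ evaluated at the end of the period. Also $\tilde\ell\asymp Q_*-\tilde Q$. Consequently $\tilde Q$ grows geometrically until it passes $Q_*/2$, which takes $O(\log N)$ periods, and afterwards $\tilde\ell$ decays geometrically. Let $T_1$ come $J=\lceil\log^2m\rceil$ periods after the period of this passage, and let $M_\mu=M_\mu(T_1)$. The sum of $\tilde Q$ over the periods before $T_1$ is $O(J)$.

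To compare the processes, put
$$D_\mu=\log\frac{y_\mu}{M_\mu(t)\,\omega_\mu^2},\qquad \pi_\mu=\frac{w_\mu\omega_\mu^2}{W},\qquad E=\eta+\sum_\mu\pi_\mu|D_\mu| .$$
Suppose that so far $|D_\mu|\le1/10$ for all $\mu$. Then Lemma 3 applies and $d>-1/2$. By (1) and (6), $|Q-\tilde Q|+y_+\le C\tilde QE$. By (2) and (5), a visit to $\mu$ changes $D_\mu$ by at most $C(\tilde QE+N^{-1/10})$. Therefore
$$E(t+1)\le(1+C\pi_{\mu(t)}\tilde Q)\,E(t)+C\pi_{\mu(t)}N^{-1/10}.$$
Since $\sum_\mu\pi_\mu\le3$, iteration from (7) gives $E\le e^{CJ}\eta$ up to $T_1$. Summing the changes of $D_\mu$ gives $|D_\mu|\le e^{CJ}\eta\le m^{-10}$. This closes the induction. Finally, at $T_1$ we have $|\ell|\le Ce^{-cJ}+CE\le m^{-9}$. ∎

### 5.3. Slow exchange of intensity

Fix a small $\delta=\delta(S,\varepsilon)>0$. The constants in this subsection do not depend on it. After $T_1$, call the game *diffuse* for as long as
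$$y_+\le\delta,\qquad y_+/y_-\le N^{1/10}.$$
Put
$$b=\frac{8}{e_S^2},\qquad k=\frac{8\kappa_S}{3e_S^3}.$$
A visit changes $y_\mu$ by $y_\mu d(2+d)$. When $|\ell|$ and $y_+$ are small, (2) and the mean value theorem give
$$\ell(t+1)=(1-b_ty_\mu)\,\ell(t)+b_ty_\mu\,(k_\mu y_\mu-\theta), \tag{8}$$
where $b_t-b$ and $k_\mu-k$ are $O(\sqrt{y_+}+|\ell|)$.

The right side of (8) is a convex combination. By induction, a diffuse game has $|\ell|\le C\delta$. It follows that $Q=Q_*+O(\delta)$, $y_+\ge c/P$ and $d=O(\delta)$. In particular, the Euler circuit persists.

The same induction gives $|\ell|\le m^{-9}$ and $y_+\le P^{-1/4}$ during the first $2m^2$ periods after $T_1$. Let $t_0$ be the end of these periods. Then
$$y_\mu(t_0)=M_\mu\omega_\mu^2\bigl(1+O(m^{-7})\bigr),\qquad y_0:=y_+(t_0)\asymp \frac mW,\qquad \log\frac{y_+(t_0)}{y_-(t_0)}\le Cm. \tag{9}$$

For a fixed vector $y$ with small entries and $\sum y_\mu\asymp1$, let $\Pi_t(y)$ be the $2P$-periodic solution, along the Euler circuit, of
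$$\Pi_{t+1}=(1-by_{\mu(t)})\Pi_t+by_{\mu(t)}^2 .$$
Explicitly,
$$\Pi_t(y)=\frac{\sum_{u=t-2P}^{t-1}b\,y_{\mu(u)}^2\prod_{u<u'<t}(1-by_{\mu(u')})}{1-\prod_\nu(1-by_\nu)^2}.$$
Let $\bar y_\mu(y)$ be the mean of $\Pi_t(y)$ over the two visits to $\mu$ in a period. Both $\Pi_t$ and $\bar y_\mu$ have the form
$$\sum_\nu g_\nu y_\nu^2,\qquad c\le g_\nu\le C,\qquad \sum_\nu g_\nu y_\nu=1. \tag{10}$$
The last identity is a telescoping sum. The coefficients $g_\nu$ are Lipschitz functions of $y$ in the $\ell^1$ norm, so
$$|\Pi_t(y)-\Pi_t(\tilde y)|\le C\sum_\nu|y_\nu^2-\tilde y_\nu^2|+C\|y-\tilde y\|_1\sum_\nu\tilde y_\nu^2 . \tag{11}$$

From now on $\Delta$ denotes the change over one period, and other quantities are evaluated at its start.

**Lemma 6.** *From $t_0$ on, while the game is diffuse, $|\ell|\le C(\Sigma+y_+^{3/2})$ and*
$$\Delta\log y_\mu=4k\,(\bar y_\mu-y_\mu)+O(y_+^{3/2}). \tag{12}$$

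*Proof.* Over one period, (8) gives $|\ell(t+2P)|\le(1-c)|\ell(t)|+Cy_+$, while $y_+$ changes by a factor $1+O(\delta)$. The ratio $|\ell|/y_+$ is at most $CP$ at $T_1$. It is therefore bounded from $m^2$ periods later on. Each intensity then changes by a factor $1+O(y_+)$ per period.

Freeze $y$ at the start of such a period. By (8), the difference $\ell-k\Pi_t(y)$ is multiplied at each step by $1-by_{\mu(t)}$, up to an additive error $O(y_{\mu(t)}y_+^{3/2})$. Updating $y$ at the end of the period costs $O(y_+^2)$, by (11). So in one period the difference contracts by a factor $1-c$, up to $O(y_+^{3/2})$. After $m^2$ further periods it is $O(y_+^{3/2})$ at every step.

The bound on $\ell$ now follows from (10). Equation (12) follows by adding $2\log(1+d)$ over the two visits to $\mu$. ∎

By (10), $\bar y_\mu$ is an average of the intensities. Equation (12) pulls $y_\mu$ towards this average if $\kappa_S>0$ and pushes it away if $\kappa_S<0$.

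## 6. Analysis of the competition between histories

### 6.1. Case $S\ge7$

Here $k>0$. The function $\log u-4ku$ increases on $(0,\delta]$. Hence (10) and (12) give
$$\Delta\log y_+\le-c\sum_\nu y_\nu(y_+-y_\nu)+Cy_+^{3/2},\qquad \Delta\log y_-\ge c\sum_\nu y_\nu(y_\nu-y_-)-Cy_+^{3/2}.$$
For $L=\log(y_+/y_-)$ we obtain
$$\Delta L\le-c(y_+-y_-)+Cy_+^{3/2},\qquad \Delta\log y_+\le Cy_+^{3/2}. \tag{13}$$

While $L>1$, we have $\Delta L\le-cy_+$. By (9), the sum of $y_+$ over these periods is at most $Cm$, so there are at most $CmP$ of them. As long as $y_+\le2y_0$, the total increase of $\log y_+$ is at most $Cm\sqrt{y_0}=o(1)$. Thus $y_+\le2y_0$ throughout, and the game stays diffuse.

Once $L\le1$, we have $y_+\asymp1/P$, and (13) becomes
$$\Delta L\le-cL/P+CP^{-3/2}.$$
So $L\le1$ forever, and the game is diffuse at all times. After $CmP$ further periods, $L\le CP^{-1/2}$.

Lemma 6 and (2) now give $Q=Q_*+O(1/P)$. Every intensity therefore equals $(Q_*/P)(1+O(P^{-1/2}))$, and (5) yields the formula for $|A(t)|$. At all times we have $y_+\le CmP^{-1/3}$, so $|A(t)|\le NP^{-1/7}$. This proves part (a).

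### 6.2. Case $S\le6$

Here $k<0$. The difficulty is to exclude that many histories grow together and share the intensity. The gap between the two largest intensities is only of order $1/W$. This is also the order of $\bar y_\mu$, so we must follow both.

**Stage 1: a leader exists.** Let $\tilde y_\nu=M_\nu\omega_\nu^2$ for $\nu\notin B$ and $\tilde y_\nu=0$ for $\nu\in B$. Put
$$\beta_\mu=\bar y_\mu(\tilde y),\qquad Y_\mu=M_\mu\omega_\mu^2-\beta_\mu/2 .$$
The $\beta_\mu$ are $\mathcal F$-measurable, and $\beta_\mu\le C/W$ by (6) and (10). Let $\mu_C$ maximize $Y_\mu$. By (1) and (9),
$$Y_{\mu_C}=y_0(1+O(1/m)),\qquad \mu_C\in B,\qquad M_{\mu_C}\ge c/W.$$
With high probability neither constant word lies in $B$, so $\mu_C$ is not constant.

We claim that with high probability
$$Y_{\mu_C}-Y_\nu\ge m^{-1/4}/W\quad\text{for all }\nu\ne\mu_C. \tag{14}$$
Only $\nu\in B$ need be considered. Given $\mathcal F$, the variables $\omega_\mu^2$, $\mu\in B$, are independent and conditioned to exceed $m^{1/4}$. The normal tail and the Berry–Esseen bound give
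$$\mathbb P\bigl(u\le\omega_\mu^2\le u+Cm^{-1/4}\bigr)\le C'm^{-1/4}\,\mathbb P(\omega_\mu^2>u),\qquad 1\le u\le2m.$$
Fix $\mu\in B$ with $M_\mu\ge c/W$, and condition also on the other moduli. Consider the event that $\omega_\mu^2\le 2m$ and $\mu$ leads by less than $m^{-1/4}/W$. Its probability is at most $C'm^{-1/4}$ times the probability that $\mu$ is the strict leader. The latter events are disjoint for different $\mu$. Summing over $\mu$ proves (14).

**Stage 2: the leader separates.** Consider the periods after $t_0$ during which $y_+\le m^2y_0$. We first show by induction that
$$|\bar y_\mu-\beta_\mu|\le m^{-1/2}/W\quad\text{for all }\mu. \tag{15}$$
While (15) holds, (12) gives $\Delta\log y_+\ge2|k|y_+$. So at most $C/y_0$ periods elapse, and the sum of $y_+$ over them is $O(\log m)$.

For $\nu\notin B$ the intensity starts below $Cm^{1/4}/W$. By (12), its logarithm changes by $O(m^{-3/4})$ in total. An intensity in $B$ grows at most by a factor $m^C$, so $\sum_{\nu\in B}y_\nu\le m^C\eta$. It follows that
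$$\|y-\tilde y\|_1\le Cm^{-3/4},\qquad \sum_\nu|y_\nu^2-\tilde y_\nu^2|\le Cm^{-3/4}/W .$$
By (11), this improves (15) and closes the induction.

For a history with $y_\mu\ge y_0/2$, put $\Psi_\mu=1/(y_\mu-\beta_\mu/2)$. Such an intensity keeps increasing. By (12) and (15),
$$\Delta\Psi_\mu=-4|k|\,\frac{y_\mu(y_\mu-\beta_\mu)}{(y_\mu-\beta_\mu/2)^2}+O(m^{-3/2})=-4|k|+O(m^{-3/2}).$$
The differences of the $\Psi_\mu$ therefore change by $O(m^{-3/2}/y_0)$ during the whole stage.

If $\nu\neq\mu_C$ and $y_\nu(t_0)\ge y_0/2$, then (9) and (14) give $\Psi_\nu-\Psi_{\mu_C}\ge cm^{-5/4}/y_0$ initially. If $y_\nu$ reaches $y_0/2$ later, the difference is at least $1/(2y_0)$ at that moment. Since $\Psi_{\mu_C}>0$, all $\nu\ne\mu_C$ keep $y_\nu\le Cm^{5/4}y_0$. When the stage ends, we thus have
$$y_+=y_{\mu_C}\le P^{-1/4},\qquad y_\nu\le m^{-1/2}y_+\quad(\nu\ne\mu_C). \tag{16}$$

**Stage 3: the leader becomes macroscopic.** While the second inequality of (16) holds and $y_+\le\delta$, we have $\bar y_\mu\le C\Sigma\le C(\delta+m^{-1/2})y_+$. For small $\delta$, (12) gives
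$$\Delta\log y_{\mu_C}\ge2|k|y_+,\qquad -Cy_+\le\Delta\log y_\nu\le|k|y_+\quad(\nu\ne\mu_C).$$
So that inequality is preserved. In Stages 2 and 3 every $|\Delta\log y_\nu|$ is at most $C\Delta\log y_+$. Hence $y_+/y_-\le P^C$ and the game stays diffuse.

Let $t_1$ be the first start of a period with $y_+\ge\delta/2$. Since $1/y_+$ falls by an amount between $c$ and $C$ in each period, $t_1$ comes $\asymp W/m$ periods after $t_0$. In this stage the other intensities grow at most by the square root of the growth factor of $y_+$. Therefore
$$y_\nu(t_1)\le P^{-1/8}\quad(\nu\ne\mu_C). \tag{17}$$

**Stage 4: the peak is not lost.** At $t_1$, Lemma 6 and (2) give $(\sqrt v-e_S/2)^2\le C\delta\Sigma$. By (3),
$$G=\frac{e_S^2}{4}-\Bigl(\sqrt v-\frac{e_S}2\Bigr)^2+\Bigl(\frac{|k|}4+O(\sqrt\delta)\Bigr)\Sigma\ \ge\ \frac{e_S^2}4+2c_0$$
for some $c_0=c_0(S,\varepsilon)>0$.

Equation (3) also shows that $G\le e_S^2/4+Cy_+$ whenever $|z|\le\sqrt S$. Induction with Lemma 4 now gives
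$$G\ge e_S^2/4+c_0,\qquad y_+\ge c\qquad\text{for }t_1\le t\le N^{1/3}. \tag{18}$$
Since $r_\mu\ge c$, (4) shows that the history of largest intensity would produce a demand of modulus at least $cN$. This is the last item of part (b).

**Stage 5: the peaks recur periodically.** Suppose that (18) holds and that $y_\nu\le P^{-1/9}$ for all $\nu\ne\mu_C$. Put $u=|z_{\mu_C}|$ and $\rho^2=v-u^2$. Define
$$F_1(u,\rho)=\mathbb E\max_{s\le S}(u\xi^s+\rho\zeta^s),\qquad G_1=F_1-u^2-\rho^2,$$
where the $\xi^s$ are independent fair signs. By Appendix B, the quantities $G$, $|\partial_{\mu_C}F|$ and $\lambda$ agree with $G_1$, $\partial_uF_1$ and $\rho^{-1}\partial_\rho F_1$ up to $O(P^{-1/9})$.

On the two axes,
$$G_1(0,\rho)=e_S\rho-\rho^2\le e_S^2/4,\qquad G_1(u,0)=(1-2^{1-S})u-u^2\le e_S^2/4 .$$
The second bound uses $e_2=1/\sqrt\pi$, $e_3=3/(2\sqrt\pi)$ and $e_S\ge e_4>1$ for $S\ge4$. Convexity of $F_1$ and (18) give
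$$u\,\partial_uF_1\ge F_1(u,\rho)-F_1(0,\rho)\ge u^2+c_0/2,$$
$$\rho\,\partial_\rho F_1\ge F_1(u,\rho)-F_1(u,0)\ge\rho^2+c_0/2 .$$
Hence $|\partial_{\mu_C}F|\ge c$, and $1+c\le r_\mu\le C$ for every $\mu$.

Each visit therefore reverses the sign of its coordinate and changes $\log y_\mu$ by $O(1)$. By (17), the bounds $y_\nu\le P^{-1/9}$ and $y_+/y_-\le N^{1/10}$ persist for $cm$ periods after $t_1$. During that time the Euler circuit continues. The demand has modulus at least $cN$ after $\mu_C$, and at most $CNP^{-1/18}$ after any other history. This completes the proof of the Theorem. ∎

## 7. Absence of peaks does not require independent initial utilities

The Gaussian initial utilities make the response smooth. The stability of the peak-free motion for $S\ge7$ does not depend on this.

**Proposition.** *Let $S\ge7$ and $N\ge P^K$, with $K=K(S)$ large. Take the initial utilities $U_n^s(0)=N\alpha_n^s\cdot x(0)$ and break ties arbitrarily. For every $\gamma>0$ there is $\gamma'>0$ such that the following holds with high probability. If $\max_\mu|x_\mu(0)|\le\gamma'$ and $\bigl||x(0)|-e_S/2\bigr|\le\gamma'$, then $|A(t)|\le\gamma N$ for all $t\le N^{1/3}$.*

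*Proof.* Use the notation of Section 4 with $\varepsilon=0$ and $z=x$. By Hoeffding's inequality and a net argument, with high probability the function $F_N(x)=N^{-1}\sum_n\max_s\alpha_n^s\cdot x$ is within $N^{-2/5}$ of $F$ for $|x|\le\sqrt S+1$. The number $h=A(t)/N$ is a subderivative of $F_N$ in the coordinate $\mu(t)$. The proof of Lemma 4 then shows that $G$ loses at most $2N^{-2/5}$ per step.

The Berry–Esseen bound in the Wasserstein metric gives
$$F(x)=e_S|x|+O\Bigl(\sum_\mu|x_\mu|^3/|x|^2\Bigr). \tag{19}$$
Hence $G\ge e_S^2/4-C\gamma'$ until time $N^{1/3}$. While $y_+$ is small, this forces $|x|\asymp1$. Apply the subderivative inequality with the increments $\pm y_+^{1/4}$. Together with (19), it gives $|h|\le Cy_+^{1/4}$.

Let $\Phi_x$ be the distribution function of $\alpha\cdot x$ and $\Phi$ the standard normal one. We have $F=\int(\mathbf 1_{u>0}-\Phi_x(u)^S)\,du$, which is concave in $\Phi_x$. With $\psi'(u)=S\Phi(u/|x|)^{S-1}$, the tangent inequality reads
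$$F(x)-e_S|x|\le\mathbb E\psi(\alpha\cdot x)-\mathbb E\psi(|x|\zeta)=-\Bigl(\frac{\kappa_S}{12|x|^3}+O(\sqrt{y_+})\Bigr)\Sigma .$$
The equality follows by replacing the signs with normal variables one at a time and keeping the fourth-order term.

So there is a constant $y_1>0$ such that $y_+\le y_1$ implies $G\le e_S^2/4-cy_+^2$, and hence $y_+^2\le C\gamma'$. For small $\gamma'$, a step of size $Cy_+^{1/4}$ cannot then take $y_+$ above $y_1$. By induction, $|h|\le C\gamma'^{1/8}$ throughout. ∎

## 8. Conclusions

After the oscillations saturate, the histories compete for a fixed total intensity. The direction of this competition is given by the sign of $\mathbb E(Z_S^3-3Z_S)$. With at most six strategies one history wins and produces peaks of order $N$. With seven or more, the intensity is shared equally forever. For $S\le6$ the peak takes at least $P^{1/4}$ periods to form, so it is invisible in a limit $P\to\infty$ taken at a fixed number of periods.

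The Theorem does not cover exactly zero initial utilities, nor populations proportional to $2^m$. For $S\le6$ we have not computed the final height of the peaks. In that case we prove exact periodicity only until $cm$ periods after the peak forms, and the existence of a peak-producing history only until time $N^{1/3}$.

## Appendix A. Sign of $\kappa_S$

Let $\varphi=\Phi'$ and $H=2\Phi-1$. Integration by parts gives
$$\kappa_S=S(S-1)\int\Phi^{S-2}\varphi^2\,(u^2-1)\,du .$$
Write $\langle\cdot\rangle$ for the mean with respect to the density $\pi^{-1/2}e^{-u^2}$. Since $H$ is odd, $\kappa_S$ has the sign of
$$\sum_{j\ge0}\binom{S-2}{2j}I_j,\qquad I_j=\langle H^{2j}(u^2-1)\rangle. \tag{20}$$

Clearly $I_0=-1/2$. Sheppard's formula for the signs of two normal variables with correlation $1/3$ gives $\langle H^2\rangle=\frac2\pi\arcsin\frac13$. Two integrations by parts give $\langle u^2H^2\rangle=\frac12\langle H^2\rangle+\frac13\langle H'^2\rangle$. Therefore
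$$I_1=\frac1\pi\Bigl(\frac{\sqrt2}3-\arcsin\frac13\Bigr)\in(0.0418,\ 0.0420).$$

Since $(H(u)^2-H(1)^2)(u^2-1)\ge0$, we have $I_{j+1}\ge H(1)^2I_j$, where $H(1)^2>0.46$. Thus $I_j>0$ for $j\ge1$, and the sum (20) is nondecreasing in $S$. Also $u^2-1\le u^4/4$ gives $I_2\le3/16$.

For $S=6$ the sum is
$$I_0+6I_1+I_2<-0.5+0.252+0.1875<0 .$$
For $S=7$ it is
$$I_0+10I_1+5I_2>-0.5+12.3\cdot0.0418>0 .$$
This proves Lemma 1.

## Appendix B. Expansion of the response

Let $X=\alpha\cdot z+\rho\zeta$, where $\rho\ge\varepsilon$ is bounded. Lemma 2 is the case $\rho=\varepsilon$. Let $v$ be the variance of $X$, $\Phi_z$ its distribution function and $f$ its density. Put
$$\phi=S\Phi_z^{S-1},\qquad \lambda=\mathbb E\,\phi'(X)=S(S-1)\int\Phi_z^{S-2}f^2 .$$
The Gaussian term makes all derivatives of $\Phi_z$ bounded, uniformly in $z$ and $P$. Differentiating the maximum gives
$$\partial_\mu F=\mathbb E[\alpha(\mu)\phi(X)],\qquad \partial_\rho F=\mathbb E[\zeta\phi(X)]=\rho\lambda .$$

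Let $X'=X-\alpha(\mu)z_\mu$. By the trapezoid rule with its remainder, for some $|u_*|\le|z_\mu|$,
$$\partial_\mu F=\frac12\int_{-z_\mu}^{z_\mu}\mathbb E\,\phi'(X'+u)\,du=z_\mu\lambda-\frac{z_\mu^3}3\,\mathbb E\,\phi'''(X'+u_*).$$
Hence $k_\mu=\frac13\mathbb E\phi'''(X)+O(|z_\mu|)$. By Chebyshev's inequality and the Gaussian term, $f$ and $\Phi_z$ are bounded below on bounded intervals. The integral formula therefore gives $c\le r_\mu\le C$.

Now use Lindeberg's method and replace the signs $\alpha(\nu)$ by normal variables one at a time. The first three moments agree, so the mean of a function with bounded fourth derivative changes by $O(\Sigma)$. In particular, $\Phi_z$ and its derivatives are uniformly within $O(\Sigma)$ of their Gaussian counterparts. Gaussian integration by parts gives
$$\mathbb E\phi'(X)=e_Sv^{-1/2}+O(\Sigma),\qquad \mathbb E\phi'''(X)=\kappa_Sv^{-3/2}+O(\Sigma).$$

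Conditioning on $\alpha(\mu)$ shows that, uniformly,
$$\partial\Phi_z/\partial y_\mu=\tfrac12\Phi_z''+O(|z_\mu|),\qquad \partial f/\partial y_\mu=\tfrac12f''+O(|z_\mu|).$$
Insert these in the derivative of the integral for $\lambda$ and apply the same comparison. By the heat equation, the result is $\frac{d}{dv}(e_Sv^{-1/2})+O(\sqrt{y_+})$. This proves (2).

For (3), replace $z$ by $\sqrt\tau z$, $0\le\tau\le1$, and adjust $\rho$ so that $v$ stays fixed. Then
$$\frac{dF}{d\tau}=\frac12\sum_\mu y_\mu(\lambda-k_\mu\tau y_\mu)-\frac12Q\lambda=-\frac\tau2\sum_\mu k_\mu y_\mu^2 .$$
At $\tau=0$ we have $F=e_S\sqrt v$, and integration gives (3).

The same replacements can be made for all coordinates except $\mu_C$. They change $F$, $\partial_{\mu_C}F$ and $\lambda$ by $O(\sum_{\nu\ne\mu_C}y_\nu^2)$. This is the comparison used in Stage 5.

## Appendix C. Main symbols

| Symbol | Meaning |
|---|---|
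| $e_S,\ \kappa_S$ | $\mathbb EZ_S$ and $\mathbb E(Z_S^3-3Z_S)$ |
| $\omega_\mu$ | normalized initial demand after the history $\mu$ |
| $z_\mu,\ y_\mu$ | shifted state and intensity $z_\mu^2$ |
| $Q,\ \Sigma,\ v$ | $\sum y_\mu$, $\sum y_\mu^2$ and $\varepsilon^2+Q$ |
| $\lambda,\ \ell$ | linear response and $\lambda-2$ |
| $w_\mu,\ W$ | weights produced before the Euler circuit forms, and their sum |
| $\bar y_\mu$ | average intensity felt by the history $\mu$ |
| $G$ | Lyapunov function $F-v$ |
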